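\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{microtype,amsmath,amssymb,amsthm,fullpage,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}

\title{An Elementary Proof of the $1/2+\delta$ Guarantee for\\ Three-Player Approximate Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Li, and Deng reported that a $(1/2+\delta)$-approximate Nash equilibrium of a three-player normal-form game with rational payoffs in $[0,1]$ can be computed in time polynomial in the input length and $1/\delta$. Their argument rests on a stationary-point procedure, an optimal mixing procedure, and the numerical solution of a machine-generated nonconvex program. Here we prove the same guarantee by hand, using a different and simpler algorithm. The algorithm repeatedly solves a zero-sum matrix game and moves two players a small step in the direction it indicates. One explicit potential function shows that this loop stops after $O(\delta^{-5/2})$ rounds, and one best-response step then gives the desired profile. The only outside result we use is that linear programming solves zero-sum games in polynomial time.
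\end{abstract}

\section*{Introduction}

Every finite game has a Nash equilibrium~\cite{Nash}, but finding one is PPAD-hard already for two players~\cite{DGP,CDT}. It is therefore natural to ask how close to equilibrium an efficient algorithm can get. With payoffs in $[0,1]$, a strategy profile is an \emph{$\alpha$-approximate Nash equilibrium} ($\alpha$-NE) if no unilateral deviation gains more than $\alpha$. For two players, a short argument gives $\alpha=1/2$~\cite{DMP}. The descent method of Tsaknakis and Spirakis~\cite{TS} and its refinements give $0.3393+\delta$, then $1/3+\delta$~\cite{DFM}, and recently about $0.30954+\delta$~\cite{LL}, for every $\delta>0$.

Much less is known for three players. The extension technique~\cite{BBM,BGR,HRS} turns a two-player guarantee $\alpha$ into a three-player guarantee $1/(2-\alpha)$, so it reaches $1/2$ only from an exact two-player equilibrium. The main new guarantee of Li, Li, and Deng~\cite{LLD} is that $1/2+\delta$ is nevertheless attainable. Their algorithm was proposed by a large language model and analyzed by their LegoNE system. The analysis imports the theory of stationary points~\cite{TS} and of optimal mixing~\cite{DLL}, encodes both as logical formulas, compiles the formulas into a nonconvex optimization problem, and takes the optimum from a numerical solver. Tang, Ding, and Fang~\cite{TDF} point to this reliance on computation as a sign of how difficult the three-player analysis is. We know of no other proof of the guarantee.

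Here we give a proof that can be checked by hand. It starts by relaxing the goal: it is enough to find a profile in which \emph{any two regrets sum to at most $1+\delta$}. Once the strategies of players~1 and~2 are fixed, this is a linear feasibility problem for player~3. If the problem is infeasible, its dual solution supplies deviations for players~1 and~2, and we move these players slightly toward them. A potential function shows that infeasibility cannot persist for long.

We obtain the guarantee of~\cite{LLD} in full: all three-player games, every $\delta>0$, and running time polynomial in both the input length and $1/\delta$. The simplification comes from changing the algorithm. We do not analyze the particular program displayed in~\cite{LLD}, and our argument neither uses nor confirms the numerical bound computed for it.

\section*{Results}

\subsection*{The Three-Player Guarantee}

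\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a three-player normal-form game with rational payoffs in $[0,1]$ and a rational $\delta\in(0,1]$, computes a $(1/2+\delta)$-NE in time polynomial in the input length and $1/\delta$. It solves $O(\delta^{-5/2})$ zero-sum matrix games, each of size polynomial in that of the input game.
\end{theorem}

This section describes the algorithm. The complete proof is in the Methods.

\subsection*{The Algorithm}

We write $x,y,z$ for mixed strategies of players $1,2,3$. Player $i$ has payoff $u_i$, and her \emph{regret} $f_i$ is the most she can gain by deviating alone.

\paragraph{The Deviation Game.}
For fixed $x$ and $y$, define a zero-sum game $M(x,y)$ as follows. A column is an action $c$ of player~3. A row names two distinct players and one action for each of them. The entry is the sum of what these two players would gain by deviating, each on her own, from $(x,y,c)$ to the named actions. The row player maximizes. All entries lie in $[-2,2]$. The gain from a fixed deviation is affine in $z$, so the value of $M(x,y)$ is
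\begin{equation}\label{eq:value}
V(x,y)=\min_z\ \max_{i\ne j}\ \bigl(f_i(x,y,z)+f_j(x,y,z)\bigr),
\end{equation}
and an optimal column strategy attains the minimum.

\paragraph{Reading Off a Direction.}
Given a distribution $\pi$ over the rows, let $r_i$ be the probability that player $i$ is named. Then
\begin{equation}\label{eq:weights}
r_1,r_2,r_3\in[0,1],\qquad r_1+r_2+r_3=2 .
\end{equation}
Let $w$ be the distribution of the action named for player~1, conditional on her being named, with $w=x$ if $r_1=0$. Define $v$ in the same way for player~2. Algorithm~\ref{alg} moves $x$ toward $w$ at rate $r_1$, and $y$ toward $v$ at rate $r_2$.

\begin{algorithm}[H]
\caption{A $(1/2+\delta)$-NE for three players}\label{alg}
\begin{algorithmic}[1]
\State Set $\eps=1/\lceil 16/\delta\rceil$ and replace each $u_i$ by $\eps+(1-2\eps)u_i$.
\State Let $x$ and $y$ be arbitrary pure strategies.
\While{$V(x,y)>1+13\eps$}
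  \State Compute an optimal row strategy $\pi$ of $M(x,y)$, round it, and read off $(r,w,v)$.
  \State $x\gets x+\eps r_1(w-x)$ and $y\gets y+\eps r_2(v-y)$.
\EndWhile
\State Let $z$ be an optimal column strategy of $M(x,y)$, and let $F=\max_i f_i(x,y,z)$.
\State If $F>1/2$, one player with regret $F$ keeps her strategy with probability $1/(2F)$ and plays a best response otherwise.\label{line:mix}
\State \Return the resulting profile.
\end{algorithmic}
\end{algorithm}

Rounding $\pi$ means the following. If there are $m$ rows, round each probability down to a multiple of $\eps/m$ and give the leftover mass, which is at most $\eps$, to the first row. The rounding only controls bit lengths, and the rescaling in the first line only keeps denominators in the analysis away from zero.

\paragraph{Why the Loop Stops.}
For motivation, suppose first that $r_3=0$ in every round. Then $w$ and $v$ have combined gain greater than~$1$ against \emph{every} action of player~3. Moving toward them drives $u_1+u_2$ up to~$1$ against every such action, and at that point a combined gain greater than~$1$ is impossible.

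When $r_3>0$, progress can fail against actions that are bad for player~3. However, $r_3$ can be large only if $u_1+u_2$ falls short of~$1$ at her best response. We therefore track the largest shortfall over her actions, weighting an action more heavily when it pays her more. The weight $1/\sqrt{1-u_3^2}$ balances the two effects. For an action that pays her $0$ while the best one pays $b$, the balance is the inequality $2b\sqrt{1-b^2}\le1$.

\section*{Discussion}

The proof dispenses with all four components of the earlier argument: stationary points, optimal mixing, compilation into a constraint system, and numerical optimization. It replaces them with one linear program, solved repeatedly, and one derivative estimate (Lemma~\ref{lem:descent}). The maximum regret need not decrease from round to round. What improves is a weighted guarantee on the payoffs of players~1 and~2, valid against all actions of player~3 at once.

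We do not claim that $1/2$ is the best constant attainable in polynomial time. The argument is tied to that constant, because it rests on a combined gain greater than~$1$ being incompatible with $u_1+u_2\ge1$.

\section*{Methods}

\subsection*{Background}

The payoffs $u_i(x,y,z)$ are multilinear, and we identify actions with pure strategies. The regret of player~1 is
\[
f_1(x,y,z)=\max_a u_1(a,y,z)-u_1(x,y,z),
\]
and $f_2,f_3$ are defined likewise. Each regret lies in $[0,1]$ and is convex in any one player's strategy. We use the minimax theorem in its algorithmic form: a zero-sum game with a rational matrix has a value and optimal mixed strategies, and these can be computed exactly in polynomial time~\cite{Schrijver}.

Until the last step of the proof we work in the rescaled game, so \emph{all payoffs lie in $[\eps,1-\eps]$}. The proof of Theorem~\ref{thm:main} has three parts.
\begin{itemize}
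\item If the loop stops, line~\ref{line:mix} produces the desired profile (Lemma~\ref{lem:mix}).
\item While the loop runs, a bounded potential is positive (Lemma~\ref{lem:br}).
\item The potential falls at rate at least $\eps$ in the direction that the algorithm follows (Lemma~\ref{lem:descent}).
\end{itemize}

\subsection*{The Final Mixing Step}

\begin{lemma}\label{lem:mix}
Let $\eta\ge0$. If a profile satisfies $f_i+f_j\le1+\eta$ for all $i\ne j$, then line~\ref{line:mix} turns it into a $(1/2+\eta)$-NE.
\end{lemma}

\begin{proof}
If $F\le1/2$ there is nothing to prove. Otherwise let $\theta=1/(2F)<1$. The player who mixes now has regret $\theta F=1/2$. Each other player had regret at most $1+\eta-F$. By convexity, her new regret is at most
$\theta(1+\eta-F)+(1-\theta)=1/2+\theta\eta$.
\end{proof}

\subsection*{Certificates and the Potential}

Fix $(x,y)$. For strategies $w,v$ of players $1,2$ and an action $c$ of player~3, put
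\[
\gamma_1(c)=u_1(w,y,c)-u_1(x,y,c),\qquad \gamma_2(c)=u_2(x,v,c)-u_2(x,y,c).
\]
We call $(r,w,v)$ a \emph{certificate} at $(x,y)$ if $r$ satisfies~\eqref{eq:weights} and
\begin{equation}\label{eq:cert}
r_1\gamma_1(c)+r_2\gamma_2(c)+r_3f_3(x,y,c)\ \ge\ 1+\eps\qquad\text{for every action $c$ of player 3.}
\end{equation}
We will use~\eqref{eq:weights} mostly in the form $(1-r_1)+(1-r_2)=r_3$.

For an action $c$, abbreviate the three payoffs at $(x,y,c)$ as $p=u_1$, $q=u_2$ and $u=u_3$. Define the \emph{shortfall} of $c$ and the \emph{potential} of $(x,y)$ by
\begin{equation}\label{eq:potential}
L(c)=\max_{D\in\{1,\ 2(1-p),\ 2(1-q)\}}\frac{1-p-q}{D},
\qquad
\Phi(x,y)=\max_c\frac{L(c)}{\sqrt{1-u^2}} .
\end{equation}
Since $L(c)\le1$ and $1-u^2\ge\eps$, we always have $\Phi\le\eps^{-1/2}$. The denominators $D$ are chosen to make the next lemma true.

\begin{lemma}\label{lem:br}
Let $(r,w,v)$ be a certificate at $(x,y)$, and let $a$ be a pure best response of player~3 to $(x,y)$. Then $r_3<2L(a)$. In particular, $\Phi(x,y)>0$.
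\end{lemma}

\begin{proof}
At $c=a$ we have $f_3=0$, $\gamma_1\le1-p$ and $\gamma_2\le1-q$. So~\eqref{eq:cert} and~\eqref{eq:weights} give
\[
1<r_1(1-p)+r_2(1-q)\le 2-p-q-r_3\min\{1-p,\,1-q\}.
\]
Hence $r_3<(1-p-q)/\min\{1-p,1-q\}\le2L(a)$.
\end{proof}

\subsection*{Decrease of the Potential}

We need one elementary inequality. Its case $u=0$ is $2kf\le k^2+f^2$.

\begin{lemma}\label{lem:circle}
If $u,f,k\in[0,1]$ and $(u+f)^2+k^2(1-u^2)=1$, then $k\bigl(2f(1+u)-u\bigr)\le1-u$.
\end{lemma}

\begin{proof}
If $2f\le1-u$, then $2f(1+u)\le1$ and the claim follows. Otherwise $u+2f>1$. Substituting the hypothesis for the leading $1$ on the left below, we get
\[
1-u-k\bigl(2f(1+u)-u\bigr)=(k-f)^2+u(1-k)(ku+u+2f-1)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Let $(x_t,y_t)$, $0\le t\le T$, be a continuously differentiable path of strategy pairs. Suppose that for each $t$ there is a certificate $(r,w_t,v_t)$ at $(x_t,y_t)$ with
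\begin{equation}\label{eq:flow}
\dot x_t=r_1(w_t-x_t),\qquad \dot y_t=r_2(v_t-y_t).
\end{equation}
Then $\Phi(x_T,y_T)\le\Phi(x_0,y_0)-\eps T$.
\end{lemma}

\begin{proof}
Along the path, $\Phi$ is the maximum of finitely many continuously differentiable functions $\ell/\sqrt{1-u^2}$, where $\ell=(1-p-q)/D$. There is one function for each action $c$ and each of the three expressions for $D$. The right derivative of $\Phi$ is the largest derivative among the functions that attain the maximum. So we fix a time and a maximizing pair $(c,D)$, and show that its function has derivative at most $-\eps$.

By Lemma~\ref{lem:br} we have $\ell>0$, so $D$ is the smallest of the three denominators. Write $s=r_3$ and $f=f_3(x_t,y_t,c)$. A pure best response $a$ of player~3 earns her $u+f$. Put
\[
k=\sqrt{\frac{1-(u+f)^2}{1-u^2}}\in[0,1].
\]
Maximality of $(c,D)$ gives $L(a)\le k\ell$, and so Lemma~\ref{lem:br} gives
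\begin{equation}\label{eq:s}
s\le2k\ell\le2\ell .
\end{equation}
By multilinearity and~\eqref{eq:flow}, $\dot p=r_1\gamma_1+r_2\bigl(u_1(x_t,v_t,c)-p\bigr)$, with similar formulas for $\dot q$ and $\dot u$. Since payoffs lie in $[0,1]$,
\begin{equation}\label{eq:rates}
\dot p\ge r_1\gamma_1-r_2p,\qquad \dot q\ge r_2\gamma_2-r_1q,\qquad \dot u\le(2-s)(1-u).
\end{equation}

\medskip\noindent\emph{Step 1: the shortfall.} With $(\cdot)^+=\max\{\cdot,0\}$, we claim that
\begin{equation}\label{eq:drift}
-\dot\ell\ \ge\ \eps+\ell-sf+s\bigl(\tfrac12-\ell\bigr)^+ .
\end{equation}
Suppose first that $\ell$ is the function $1-p-q$. Minimality of $D$ gives $p,q\le\frac12$, and therefore $p,q\ge(\frac12-\ell)^+$. By~\eqref{eq:rates} and~\eqref{eq:cert},
\[
-\dot\ell=\dot p+\dot q\ \ge\ 1+\eps-sf-r_2p-r_1q\ =\ \eps+\ell-sf+(1-r_2)p+(1-r_1)q .
\]
This implies~\eqref{eq:drift}, because $(1-r_1)+(1-r_2)=s$.

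Otherwise, by the symmetry between players~1 and~2, we may assume $D=2(1-q)\le1$. Put $\rho=p/(1-q)=1-2\ell\in[0,1]$. Differentiation gives $-D\dot\ell=\dot p+\rho\dot q$. Using~\eqref{eq:rates}, then~\eqref{eq:cert} together with $\gamma_2\le1-q$ and $p=\rho(1-q)$, we obtain
\begin{align*}
-D\dot\ell
&\ge (r_1\gamma_1+r_2\gamma_2)-(1-\rho)r_2\gamma_2-r_2p-\rho r_1q\\
&\ge 1+\eps-sf-r_2(1-q)-\rho r_1q\\
&=\eps+D\Bigl[1-sf-\frac{r_2+\rho r_1}{2}\Bigr]+(1-D)\bigl[1-sf-\rho r_1\bigr].
\end{align*}
The second bracket is at least $1-s-\rho=2\ell-s$, which is nonnegative by~\eqref{eq:s}. Also $r_2+\rho r_1=(1-\rho)r_2+\rho(2-s)\le1+\rho-\rho s$, so the first bracket is at least $\ell-sf+s(\frac12-\ell)$. Since $\ell\le\frac12$ and $D\le1$, division by $D$ proves~\eqref{eq:drift}.

\medskip\noindent\emph{Step 2: the weight.} Let $e=u/(1+u)\in[0,\frac12]$, and note that $(\frac12-\ell)^++e\ell\ge e/2$. By~\eqref{eq:rates} and~\eqref{eq:drift},
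\begin{align*}
\sqrt{1-u^2}\;\frac{d}{dt}\frac{\ell}{\sqrt{1-u^2}}
&=\dot\ell+\frac{\ell u\dot u}{1-u^2}
\ \le\ \dot\ell+(2-s)e\ell\\
&\le-\eps+s\Bigl(f-\frac e2\Bigr)-(1-2e)\ell\\
&=-\eps+\frac{s\bigl(2f(1+u)-u\bigr)-2\ell(1-u)}{2(1+u)} .
\end{align*}
The last numerator is nonpositive. This is immediate if $2f(1+u)\le u$, and otherwise it follows from $s\le2k\ell$ and Lemma~\ref{lem:circle}. As $\sqrt{1-u^2}\le1$, the derivative is at most $-\eps$.
\end{proof}

\subsection*{Proof of the Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Number of rounds.} Consider a round of the loop that starts at $(x,y)$. An optimal row strategy earns more than $1+13\eps$ against every column. Rounding moves mass at most $\eps$ among entries in $[-2,2]$, so it costs at most $4\eps$. Any deviation of player~3 from $c$ gains at most $f_3(x,y,c)$. Hence $(r,w,v)$ satisfies~\eqref{eq:cert} at $(x,y)$ with $1+9\eps$ on the right.

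We view the update as a path. For $0\le t\le T=\eps/(1-\eps)$, set
\[
x_t=x+(1-\eps)\,t\,r_1(w-x),\qquad w_t=x_t+(1-\eps)(w-x),
\]
and define $y_t,v_t$ in the same way from $y,v,r_2$. Then~\eqref{eq:flow} holds, and $(x_T,y_T)$ is the updated pair. Both $x_t$ and $w_t$ have the form $x+\lambda(w-x)$, with $\lambda\in[0,\eps]$ for $x_t$ and $\lambda\in[1-\eps,1]$ for $w_t$. Thus $x_t,w_t,y_t,v_t$ are mixed strategies within total variation distance $\eps$ of $x,w,y,v$, respectively.

When we pass from $x,w,y,v$ to $x_t,w_t,y_t,v_t$, each payoff changes by at most $2\eps$. So each of $\gamma_1,\gamma_2,f_3$ changes by at most $4\eps$, and the left side of~\eqref{eq:cert} changes by at most $8\eps$. Therefore $(r,w_t,v_t)$ is a certificate at $(x_t,y_t)$ for every $t\in[0,T]$. By Lemma~\ref{lem:descent}, the round lowers $\Phi$ by at least $\eps T\ge\eps^2$. By Lemma~\ref{lem:br}, it leaves $\Phi$ positive. Since $\Phi\le\eps^{-1/2}$ at the start, there are at most $\eps^{-5/2}=O(\delta^{-5/2})$ rounds.

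\medskip\noindent\emph{Running time.} If each player has at most $n$ actions, then $M(x,y)$ has $m\le3n^2$ rows and at most $n$ columns. After rounding, $r_1$, $r_2$ and the coordinates of $r_1w$ and $r_2v$ are multiples of $\eps/m$. So after $j$ rounds, the coordinates of $x$ and $y$ have the common integer denominator $(m/\eps^2)^j$. All the matrix games therefore have polynomial bit length and are solved in polynomial time. The potential is never computed.

\medskip\noindent\emph{Approximation.} When the loop stops, \eqref{eq:value} and Lemma~\ref{lem:mix} show that the output is a $(1/2+13\eps)$-NE of the rescaled game. Rescaling multiplied all regrets by $1-2\eps$. Since $\eps\le\delta/16\le1/16$, every regret in the original game is at most
\[
\frac{1/2+13\eps}{1-2\eps}=\frac12+\frac{14\eps}{1-2\eps}\le\frac12+16\eps\le\frac12+\delta .\qedhere
\]
\end{proof}

\section*{Related Work}

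\paragraph{Three or More Players.}
The guarantee in Theorem~\ref{thm:main} is due to Li, Li, and Deng~\cite{LLD}. Lemma~\ref{lem:mix} uses the standard device of mixing in a best response, as in Daskalakis, Mehta, and Papadimitriou~\cite{DMP} and the extension technique~\cite{BBM,BGR,HRS}. Tang, Ding, and Fang~\cite{TDF} also use dual certificates repeatedly, and they prove termination with a potential suggested by continuous-time dynamics. Their potential combines the maximum regret with weights recorded from earlier steps. Their theorem concerns a sufficiently large number of players.

\paragraph{Directions from Linear Programming Duality.}
Building strategies from dual solutions is central to the work of Tsaknakis and Spirakis~\cite{TS}, and auxiliary zero-sum games were used by Bosse, Byrka, and Markakis~\cite{BBM}. The deviation game is a three-player analogue, for sums of two regrets, of the SimpleMixing linear program that Li and Li~\cite{LL} use together with its dual. For symmetric two-player games, Soleymani, Jaillet, and Farina~\cite{SJF} solve a sequence of zero-sum games while tracking a payoff bound that holds against every opposing action.

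\paragraph{Learning Dynamics and Team Games.}
The case $r_3=0$ of our argument is close to Conitzer's analysis~\cite{Conitzer} showing that two-player fictitious play has regret at most $1/2$ in the limit. Moving several players slowly while completing the profile by a linear program for the last one resembles the algorithm of Anagnostides et al.~\cite{AKPVM} for adversarial team games, where the team shares one payoff. To our knowledge, the pair-sum relaxation~\eqref{eq:value} and the potential~\eqref{eq:potential}, which handle three unrelated payoffs, have not been used before.

\end{document}
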